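# Upper Bound on Error Exponent of Iterative Decoding over the BEC for All Tanner Graphs of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative (peeling) decoding of binary linear codes over the binary erasure channel (BEC) is analyzed on arbitrary Tanner graphs with $N$ transmitted bits, at most $KN$ check nodes and at most $KN$ punctured nodes. A gap between the iterative and maximum-likelihood (ML) error exponents was previously observed for regular LDPC ensembles. In this paper it is shown that no such graph attains the sphere-packing exponent. At every positive rate below capacity, iterative decoding loses a fraction of this exponent which is bounded below in terms of $K$ and the channel alone. Moreover, for bounded $K$, codes that achieve capacity under ML decoding have iterative exponent zero at every erasure probability. A construction shows that a constant fraction of the sphere-packing exponent is attainable.

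## I. Introduction

Codes on graphs achieve the capacity of the BEC under iterative decoding [1]. It is natural to ask whether they can also achieve its reliability function. For erasure probability $\delta$ and rates $\frac{1-\delta}{1+\delta}\le R<1-\delta$, this function equals the sphere-packing exponent $E_{\rm sp}(R)$. Linear codes attain it under ML decoding [2].

Burshtein and Miller [3] derived lower bounds on the exponents of typical LDPC codes. Goldenberg and Burshtein [4] derived an upper bound on the iterative exponent of regular ensembles, valid with some confidence level. Their numerical evaluation for the $(4,8)$ ensemble exhibits a gap between iterative and ML decoding. This leaves open whether a better graph could reach the reliability function.

Other known limitations concern the density of parity-check matrices [5], the number of iterations [6], [7], and the number or weight of redundant checks [8], [9]. Some of them disappear when punctured (state) nodes are allowed. In particular, state nodes permit capacity to be approached with bounded complexity per bit [10]. On the positive side, concatenated codes approach the Blokh–Zyablov exponent in linear time [11].

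In this paper we bound the iterative exponent for every graph. Consider a binary linear code of length $N$, dimension at least $2$ and rate $R<1-\delta$. Let it be represented with at most $KN$ checks and at most $KN$ state nodes, where $K\ge1$. We prove that the failure probability of the peeling decoder satisfies
$$-\ln P_{\rm it}\le\bigl(1-(2K)^{-b}\bigr)NE_{\rm sp}(R)+(2K)^b,$$
where $b$ depends only on $\delta$. No assumption is made on degrees, girth, randomness, independence of the checks or the number of iterations.

The bound is uniform up to capacity. For bounded $K$ it therefore also excludes the optimal dispersion term at small target error probabilities. It follows from a tradeoff: for given $K$ and rates bounded away from zero, an ML exponent close to $E_{\rm sp}$ forces the iterative exponent to be a small fraction of $E_{\rm sp}$.

The sphere-packing argument changes the law of all $N$ channel uses, so that the channel looks too noisy for the code. We show that for a nearly optimal code, failure of iterative decoding can be certified by a small fraction of the channel uses. Only these need to be paid for.

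The paper is organized as follows. Section II contains notation and preliminary material. Section III derives the upper bound. Section IV compares it with an achievable exponent, and Section V concludes the paper.

## II. Preliminaries

### A. Notation

- Logarithms are natural. The binary entropy and divergence functions are $h(\cdot)$ and $D(\cdot\|\cdot)$, and $H(\cdot)$ is the entropy of a random variable.
- For $R<1-\delta$, $E_{\rm sp}(R)=D(1-R\|\delta)$.
- $Y\subseteq[N]=\{1,\dots,N\}$ is the set of received positions. Under $P_\epsilon$, positions are erased independently with probability $\epsilon$.
- A *subcube* is the set of all $Y$ with a prescribed status, received or erased, at certain *fixed* positions. The other positions are *free*.

### B. Inequalities for Probabilities

Harris's inequality [12] states that under $P_\epsilon$, two events that are increasing in $Y$ are nonnegatively correlated. An increasing and a decreasing event are nonpositively correlated.

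The first lemma is a change of measure in which only fixed positions are charged. For decision trees this is a known device, used for example in percolation [13]. A related idea underlies the local sphere-packing bound of [7].

**Lemma 1.** Partition the erasure patterns into subcubes. Let $s$ be the expected number, under $P_\epsilon$, of fixed positions in the subcube containing $Y$. Then every nonempty union $F$ of these subcubes satisfies
$$P_\epsilon(F)\ln\frac1{P_\delta(F)}\le sD(\epsilon\|\delta)+\ln2 .$$

*Proof.* Given the subcube, the free positions retain their original law under both measures. By the chain rule, the divergence between the two laws of the subcube is therefore $sD(\epsilon\|\delta)$. By data processing, this is at least $D(P_\epsilon(F)\|P_\delta(F))\ge -P_\epsilon(F)\ln P_\delta(F)-\ln2$. ∎

A *covering condition* is specified by an integer $r\le2$ and a finite list of sets of positions, with repetitions allowed. It requires that at least $r$ sets in the list contain an erasure. We prove the following in Appendix A.

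**Lemma 2.** Let $\mathcal E$ be a nonempty intersection of at most $M$ covering conditions on at most $N$ positions. Let $p\in(0,1)$ and let $\ell\ge1$ be an integer. Then $\mathcal E$ has a partition into subcubes whose expected number of fixed positions, under $P_\epsilon(\cdot\mid\mathcal E)$, is at most
$$\ell(1-\epsilon)^{-\ell}\ln\frac1{P_\epsilon(\mathcal E)}+pN+4M\sup_{s>\ell}s^2e^{-p\epsilon s}.$$

### C. Codes on Graphs

Let $K\ge1$. A *$K$-graph* is a Tanner graph with at most $KN$ check nodes, whose set $V$ of variable nodes consists of the transmitted nodes $[N]$ and at most $KN$ state nodes. The set of neighbors of check $i$ is denoted by $\partial i$. A configuration is an assignment in $\mathbb F_2^V$ that satisfies all the checks. The code is the projection of the set of configurations onto $[N]$. Its dimension is $k$ and its rate is $R=k/N$.

The iterative decoder starts with the nodes of $Y$ known. Whenever a check has exactly one unknown neighbor, that neighbor becomes known. On the BEC with erasure probability $\delta$, let $P_{\rm it}(\delta)$ be the probability that some transmitted node remains unknown. Let $P_{\rm ML}(\delta)\le P_{\rm it}(\delta)$ be the probability that $Y$ does not determine the codeword.

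This model also covers belief propagation with $O(N)$ linear local constraints, each involving a bounded number of bits, as in turbo and generalized LDPC codes. Introduce a node for each linear functional of each variable, and a check for each linear relation among the nodes attached to a constraint. The decoder above then recovers every functional that belief propagation recovers.

Each $v\in V$ defines a linear form $f_v$ on the space of configurations. Let $\langle Y\rangle$ be the span of $\{f_j:j\in Y\}$, and put
$$g_j(\epsilon)=P_\epsilon\bigl(f_j\in\langle Y\setminus\{j\}\rangle\bigr),\qquad g(\epsilon)=\frac1N\sum_{j=1}^Ng_j(\epsilon).$$
These functions are nonincreasing. The next lemma is a form of the area theorem [14].

**Lemma 3.** If $P_{\rm ML}(\epsilon_0)\le\frac12$ and $\epsilon>\epsilon_0$, then
$$(\epsilon-\epsilon_0)\,g(\epsilon)\le1-R-\epsilon_0+N^{-1/2}.$$

*Proof.* Let $\phi(\epsilon)$ be the expectation of $k-\dim\langle Y\rangle$ under $P_\epsilon$. Differentiating in each coordinate gives $\phi'=N(1-g)$. Also, $\phi(\epsilon)\ge k-N(1-\epsilon)$.

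Changing one position changes $\dim\langle Y\rangle$ by at most one. By the Efron–Stein inequality, its variance is at most $N/4$. At $\epsilon_0$ the dimension equals $k$ with probability at least $\frac12$, so the variance is at least $\phi(\epsilon_0)^2/2$. Hence $\phi(\epsilon_0)\le\sqrt N$. The claim follows from $\phi(\epsilon)-\phi(\epsilon_0)\le N(\epsilon-\epsilon_0)(1-g(\epsilon))$. ∎

We also record that for $1\le k\le N-1$,
$$P_{\rm ML}(1-R)\ge P_{1-R}(|Y|<k)\ge\tfrac16. \tag{1}$$
Indeed, $|Y|$ is binomial with integer mean $k$, so $k$ is a median. The value $k$ is at most twice as likely as the value $k-1$.

## III. Upper Bound on Error Exponent for the BEC

The main step is the following proposition.

**Proposition 1.** For each $a\in(0,\frac12)$ there is a constant $b_1$ with the following property. Let $\epsilon\in[a,1-a]$ and $\alpha\in(0,\frac12]$. If a $K$-graph satisfies $g(\epsilon)\le(\alpha/K)^{b_1/\alpha}$, then for every $\delta\in(0,1)$,
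$$-\ln P_{\rm it}(\delta)\le\frac\alpha2ND(\epsilon\|\delta)+\ln\frac4\delta .$$

It is proved in Subsections A–C, where $P$ stands for $P_\epsilon$. Set
$$p=\frac\alpha{20},\qquad \ell=\Bigl\lceil\frac2{pa}\ln\frac{12K}{p^3a^2}\Bigr\rceil,\qquad\theta=\Bigl(\frac{p\,a^\ell}{2K\ell}\Bigr)^2 .$$
Let $w$ be the least integer with $(1-a)^w\le a\theta/4$, and let $\beta=a\theta^2/(16w)$.

The quantity $\ln(1/(p\beta))$ is at most a constant, depending on $a$, times $\alpha^{-1}\ln(K/\alpha)$. We can thus choose $b_1$ so that the hypothesis gives $g(\epsilon)\le p\beta$. The set
$$A=\{j\in[N]:g_j(\epsilon)>\beta\}$$
then satisfies $|A|\le pN$.

### A. The Positions on Which a Node Depends

A state node might be computable from the received bits in many ways. We show that outside $A$, essentially only one way is likely.

For $j\in[N]\setminus A$, $v\in V$ and $x\in\mathbb F_2$, define
$$F_j(v,x)=\{f_v+xf_j\in\langle Y\setminus\{j\}\rangle\}.$$
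This event is increasing and does not depend on the status of $j$. If it occurs for both values of $x$, then $f_j\in\langle Y\setminus\{j\}\rangle$. By Harris's inequality,
$$P(F_j(v,0))\,P(F_j(v,1))\le\beta. \tag{2}$$
For a variable node $v$ and a check $i$, define
$$Z_v=\{j\in[N]\setminus A:P(F_j(v,1))\ge\theta/2\},\qquad Z(i)=\bigcup_{v\in\partial i}Z_v .$$
Call $i$ *frequent* if $P(f_v\in\langle Y\rangle\text{ for all }v\in\partial i)\ge\theta$, and *rare* otherwise.

**Lemma 4.**

(a) For a transmitted node $v$, $Z_v=\{v\}$ if $v\notin A$, and $Z_v=\emptyset$ if $v\in A$.

(b) If $j\in Z_v$, then $P(f_v\in\langle Y\rangle,\ j\notin Y)\le a\theta/(8w)$.

(c) $|Z_v|<w$ for every $v$, and $|Z(i)|<w$ for every frequent check $i$.

(d) If $i$ is frequent, every position belongs to an even number of the sets $Z_v$, $v\in\partial i$.

*Proof.* (a) The event $F_j(j,1)$ is certain. If $v\ne j$ is transmitted, then $P(F_j(v,0))\ge P(v\in Y)\ge a$. By (2), $P(F_j(v,1))\le\beta/a<\theta/2$.

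(b) The event is contained in $F_j(v,0)$, whose probability is at most $2\beta/\theta$ by (2).

(c) If $j\in Z_v$, then $P(f_v\in\langle Y\rangle)\ge P(F_j(v,1),\,j\in Y)\ge a\theta/2$. Suppose that $Z_v$ contains $w$ positions. Either all of them are received or one is erased, so (b) gives
$$P(f_v\in\langle Y\rangle)\le(1-a)^w+a\theta/8\le3a\theta/8,$$
a contradiction. In the same way, if $|Z(i)|\ge w$, then the event defining a frequent check has probability at most $3a\theta/8<\theta$.

(d) Fix $j\notin A$. For $\mathbf x\in\mathbb F_2^{\partial i}$, let $F_{\mathbf x}=\bigcap_{v\in\partial i}F_j(v,x_v)$. These events are increasing, and their union has probability at least $\theta$. If two of them occur, then $f_j\in\langle Y\setminus\{j\}\rangle$.

Suppose that each has probability less than $\theta/2$. Then some subfamily has a union of probability in $[\theta/4,\theta/2)$: take a single event if one is large enough, and otherwise add events one at a time. The union of the remaining events has probability greater than $\theta/2$. Harris's inequality gives $\beta\ge\theta^2/8$, which is false.

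Hence $P(F_{\mathbf x})\ge\theta/2$ for some $\mathbf x$. If $x_v=1$, then $j\in Z_v$. If $x_v=0$, then (2) gives $P(F_j(v,1))\le2\beta/\theta<\theta/2$, so $j\notin Z_v$. Finally, $\sum_{v\in\partial i}f_v=0$, so on $F_{\mathbf x}$ we have $(\sum_vx_v)f_j\in\langle Y\setminus\{j\}\rangle$. Since $\theta/2>\beta$, it follows that $\sum_vx_v=0$. ∎

### B. An Auxiliary Decoder

Put $\tilde f_v=f_v+\sum_{j\in Z_v}f_j$. By Lemma 4(d), these forms satisfy every frequent check. By Lemma 4(a), $\tilde f_j=0$ for $j\in[N]\setminus A$ and $\tilde f_j=f_j$ for $j\in A$.

We strengthen the decoder by letting it work with both families of forms. Let $(U(Y),\tilde U(Y))$ be the least pair of subsets of $V$ that is closed under the following rules.

- (R0) $\tilde U$ contains $[N]\setminus A$ and $Y\cap A$.
- (R1) If all but at most one neighbor of a check lie in $U$, then all do.
- (R2) If all but at most one neighbor of a frequent check lie in $\tilde U$, then all do.
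- (R3) If $Z_v\subseteq Y$, then $v\in U$ if and only if $v\in\tilde U$.

By (R0) and (R3), $Y\subseteq U(Y)$. By (R1), $U(Y)$ contains every node recovered by the iterative decoder. By induction on the rules, $v\in U(Y)$ implies $f_v\in\langle Y\rangle$, and $v\in\tilde U(Y)$ implies $\tilde f_v\in\langle Y\rangle$.

Define the set of *exceptional* checks by
$$T(Y)=\{i:\ \partial i\subseteq U(Y),\text{ and either } i\text{ is rare or }Z(i)\not\subseteq Y\}.$$
For a set $t$ of checks, let
$$B(t)=A\cup\bigcup_{i\in t}Z(i).$$
The next lemma describes exactly the patterns that share the same exceptional checks $t$ and the same statuses on $B(t)$.

**Lemma 5.** Fix $Y_0$. Write $t=T(Y_0)$, $B=B(t)$, $\Lambda=\bigcup_{i\in t}\partial i$ and $\tilde U_0=\tilde U(Y_0)$. Let $I$ be the set of checks $i\notin t$ that are rare or satisfy $Z(i)\cap B\not\subseteq Y_0$. For $Y$ with $Y\cap B=Y_0\cap B$, put
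$$U^*(Y)=\Lambda\cup\{v\in\tilde U_0:Z_v\subseteq Y\}.$$
Then $T(Y)=t$ if and only if every check in $I$ has at least two neighbors outside $U^*(Y)$. In that case $U(Y)=U^*(Y)$.

*Proof.* Consider the *reduced rules*: (R0), (R2), rule (R1) for checks in $t$ only, and rule (R3) for nodes in $\Lambda$ only. They depend on $Y$ only through $Y\cap B$. Let $(U_1,\tilde U_1)$ be their least closed pair, so that $U_1\subseteq\Lambda$. We first show that
$$(U_1,\tilde U_1)=(\Lambda,\tilde U_0)\quad\text{and}\quad U(Y_0)=U^*(Y_0). \tag{3}$$

Let $U_2=U_1\cup\{v\in\tilde U_1:Z_v\subseteq Y_0\}$. Then $U_2\subseteq U(Y_0)$, $\tilde U_1\subseteq\tilde U_0$ and $U_2\cap\Lambda=U_1$. For the pattern $Y_0$, the pair $(U_2,\tilde U_1)$ satisfies (R0), (R2), all of (R3), and (R1) for checks in $t$.

Suppose that $i\notin t$ has all but at most one neighbor in $U_2$. Then $\partial i\subseteq U(Y_0)$. Since $i$ is not exceptional, it is frequent and $Z(i)\subseteq Y_0$. By (R3), $U_2$ and $\tilde U_1$ agree on $\partial i$, and (R2) gives $\partial i\subseteq U_2$. Thus $(U_2,\tilde U_1)$ is closed under all the rules, and it equals $(U(Y_0),\tilde U_0)$. As $\Lambda\subseteq U(Y_0)$, this proves (3).

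Now suppose that $T(Y)=t$. The argument for (3) applies to $Y$ with the same reduced rules, and gives $U(Y)=U^*(Y)$. A check in $I$ with at most one neighbor outside $U(Y)$ would have none, and would be exceptional. This is impossible, since $I$ is disjoint from $t$.

Conversely, suppose that every check in $I$ has two neighbors outside $U^*(Y)$. By (3) and (R3), $U(Y)\supseteq U^*(Y)$ and $\tilde U(Y)\supseteq\tilde U_0$. We verify that $(U^*(Y),\tilde U_0)$ is closed for $Y$.

Rules (R0) and (R2) are clear. For (R3), only nodes $v\in\Lambda$ need attention. For these, $Z_v\subseteq B$, so $Z_v\subseteq Y$ implies $Z_v\subseteq Y_0$ and hence $v\in\tilde U_0$. Rule (R1) is clear for checks in $t\cup I$.

Let $i\notin t\cup I$. Then $i$ is frequent and $Z(i)\cap B\subseteq Y$. Each neighbor $v\in\Lambda$ therefore has $Z_v\subseteq Y$ and lies in $\tilde U_0$. Hence a neighbor $v$ of $i$ lies in $U^*(Y)$ exactly when $v\in\tilde U_0$ and $Z_v\subseteq Y$. Suppose that this holds for all neighbors except possibly $u$. Then $u\in\tilde U_0$ by (R2). By Lemma 4(d), $Z_u$ is contained in the union of the other sets $Z_v$, so $Z_u\subseteq Y$. Thus $u\in U^*(Y)$, and moreover $Z(i)\subseteq Y$.

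We conclude that $U(Y)=U^*(Y)$, and that no check outside $t\cup I$ is exceptional. No check in $I$ is exceptional, by assumption. Each $i\in t$ remains exceptional, because $\partial i\subseteq\Lambda$ and $Z(i)\subseteq B$. ∎

### C. Proof of Proposition 1

A rare check is exceptional with probability less than $\theta$. By Lemma 4(b) and (c), the same is true of a frequent check. Using $h(\theta)\le2\sqrt\theta$, we obtain
$$H(T)\le KNh(\theta)\le pNa^\ell/\ell . \tag{4}$$

We next bound the size of $B(T)$. For fixed $t$, let $n_t=|B(t)\setminus A|$, and let $X_t$ be the number of erasures in $B(t)\setminus A$. Since $X_t$ is binomial, $\mathbb E\,e^{\epsilon n_t/2-X_t}\le1$. By Jensen's inequality,
$$\mathbb E[\epsilon n_t/2-X_t\mid T=t]\le-\ln P(T=t).$$
Every erasure counted by $X_T$ belongs to $Z_v$ for some $v$ with $f_v\in\langle Y\rangle$. Since $|V|\le2KN$, Lemma 4(b) and (c) give $\mathbb EX_T\le KNa\theta/4$. Therefore
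$$\mathbb E|B(T)|\le|A|+\frac2a\Bigl(H(T)+\frac{KNa\theta}4\Bigr)\le2pN . \tag{5}$$

Partition the patterns according to the pair $(t,y)=(T(Y),\,Y\cap B(T(Y)))$. In the notation of Lemma 5:

- a node in $\Lambda$ is never outside $U^*(Y)$;
- a node outside $\Lambda\cup\tilde U_0$ is always outside $U^*(Y)$;
- any other node $v$ is outside $U^*(Y)$ exactly when $Z_v$ contains an erasure.

Each class is therefore obtained by fixing the positions in $B(t)$ and imposing at most $KN$ covering conditions on the others. These conditions hold with probability $\pi(t,y)=P(T=t\mid Y\cap B(t)=y)$. We have $\mathbb E[1/\pi\mid T=t]\le1/P(T=t)$, so Jensen's inequality gives $\mathbb E\ln(1/\pi)\le H(T)$.

Refine every class by Lemma 2. Our choice of $\ell$ ensures that
$$4K\sup_{s>\ell}s^2e^{-p\epsilon s}\le12K(pa)^{-2}e^{-pa\ell/2}\le p .$$
By (4) and (5), the resulting partition into subcubes has an expected number of fixed positions at most
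$$2pN+\ell a^{-\ell}H(T)+pN+pN\le5pN=\alpha N/4 .$$

Let $F$ be the union of the subcubes that have a free position. By Markov's inequality, $P_\epsilon(F)\ge\frac12$. Lemma 1 gives
$$-\ln P_\delta(F)\le\frac\alpha2ND(\epsilon\|\delta)+\ln4 .$$

Finally, let $j$ be a free position of a subcube. Then $j\notin B(t)$, so $Z_j=\{j\}$ and $j\notin\Lambda$. If $j$ is erased, Lemma 5 shows that $j\notin U(Y)$, and the iterative decoder fails. Hence $P_{\rm it}(\delta)\ge\delta P_\delta(F)$, which proves the proposition. ∎

### D. The Bounds

**Theorem 1.** Fix $K$. Consider a sequence of $K$-graphs with $N\to\infty$ and rates tending to $R\in(0,1)$. Suppose that $P_{\rm ML}(\epsilon_0)\to0$ for every $\epsilon_0<1-R$. Then $-\frac1N\ln P_{\rm it}(\delta)\to0$ for every $\delta\in(0,1)$.

*Proof.* Fix $\epsilon\in(1-R,1)$. Lemma 3, with $\epsilon_0$ approaching $1-R$, shows that $g(\epsilon)\to0$. For every $\alpha$, Proposition 1 therefore applies once $N$ is large. ∎

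To obtain a bound that is uniform up to capacity, we repeat this argument on the scale of the gap to capacity.

**Theorem 2.** For every $\delta\in(0,1)$ and $R_0\in(0,1-\delta)$ there is a constant $b_2$ with the following property. Let $\alpha\in(0,\frac12]$ and $\kappa=(\alpha/K)^{b_2/\alpha}$. Every $K$-graph with $R_0\le R<1-\delta$ satisfies at least one of
$$-\ln P_{\rm ML}(\delta)\le(1-\kappa)NE_{\rm sp}(R)+1/\kappa, \tag{6}$$
$$-\ln P_{\rm it}(\delta)\le\alpha NE_{\rm sp}(R)+1/\kappa . \tag{7}$$

*Proof.* Put $a=\min(\delta,R_0/2)$, $L=1/(a(1-a))$, $\mu=1-R-\delta$ and $E=E_{\rm sp}(R)$. On $[\delta,1-a]$, the derivative $\lambda(x)$ of $D(x\|\delta)$ satisfies $4(x-\delta)\le\lambda(x)\le L(x-\delta)$. Hence $2\mu^2\le E\le L\mu^2/2$. Define
$$\eta=\min\Bigl\{\tfrac12(\alpha/K)^{b_1/\alpha},\ \tfrac1L\Bigr\},\qquad\epsilon_0=1-R-\eta^2\mu,\qquad\epsilon=1-R+\eta\mu .$$
Then $\delta<\epsilon_0<\epsilon\le1-a$. There are three cases.

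*Case 1: $\eta^2\mu\sqrt N<1$.* Apply Lemma 1 at erasure probability $1-R$, with all positions fixed. By (1),
$$-\ln P_{\rm ML}(\delta)\le6(NE+\ln2)\le3L\eta^{-4}+5 .$$

*Case 2: $P_{\rm ML}(\epsilon_0)>\frac12$.* By Chebyshev's inequality, with $P_{\epsilon_0}$-probability at least $\frac14$, ML decoding fails and there are at most $\epsilon_0N+\sqrt N$ erasures. On this event,
$$\ln\frac{P_{\epsilon_0}(Y)}{P_\delta(Y)}\le ND(\epsilon_0\|\delta)+\lambda(\epsilon_0)\sqrt N .$$
By convexity, $D(\epsilon_0\|\delta)\le(1-\eta^2)E$. Also, $\lambda(\epsilon_0)\sqrt N\le L\mu\sqrt N\le\eta^2N\mu^2+L^2/(4\eta^2)$. Therefore
$$-\ln P_{\rm ML}(\delta)\le(1-\eta^2/2)NE+L^2/(4\eta^2)+\ln4 .$$

*Case 3: neither of the above.* Lemma 3 gives
$$g(\epsilon)\le\frac{\eta^2\mu+N^{-1/2}}{(\eta+\eta^2)\mu}\le2\eta .$$
Moreover, $D(\epsilon\|\delta)\le E+2L\eta\mu^2\le2E$. By Proposition 1,
$$-\ln P_{\rm it}(\delta)\le\alpha NE+\ln(4/\delta).$$

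For $b_2$ large enough in terms of $\delta$ and $R_0$, the first two cases give (6) and the third gives (7). ∎

**Theorem 3.** For every $\delta\in(0,1)$ there is a constant $b\ge1$ such that every $K$-graph with $k\ge2$ and $R<1-\delta$ satisfies
$$-\ln P_{\rm it}(\delta)\le(1-c)\,NE_{\rm sp}(R)+\frac1c,\qquad c=(2K)^{-b}. \tag{8}$$

*Proof.* Define $R_0$ by $E_{\rm sp}(R_0)=\frac56\ln(1/\delta)$. If $R\ge R_0$, use Theorem 2 with $\alpha=\frac12$, together with $P_{\rm it}\ge P_{\rm ML}$.

Suppose that $R<R_0$. The three nonzero words of a two-dimensional subcode have total weight at most $2N$, so one has weight at most $2N/3$. Decoding fails when its support is erased. Thus
$$-\ln P_{\rm it}(\delta)\le\tfrac23N\ln(1/\delta)\le\tfrac45NE_{\rm sp}(R).\qquad∎$$

Since (8) is not asymptotic, it also applies when $K$ grows with $N$ or when the rate tends to capacity.

**Corollary 1.** Fix $\delta$ and $R\in(0,1-\delta)$. Graphs of rate $R$ with $P_{\rm it}(\delta)\le e^{-NE_{\rm sp}(R)+\sqrt N}$ have $\Omega(N^{1+1/(2b)})$ nodes.

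*Proof.* By (8), $cNE_{\rm sp}(R)\le\sqrt N+1/c$. This forces $(2K)^b=\Omega(\sqrt N)$. ∎

At a fixed error probability $q<\frac12$, the best codes satisfy
$$N(1-\delta-R)^2\to\delta(1-\delta)Q^{-1}(q)^2,$$
where $Q$ is the Gaussian tail function [15].

**Corollary 2.** Fix $\delta$ and $K$, let $c$ be as in (8), and let $0<q\le e^{-1/c^3}$. Every sequence of $K$-graphs with $N\to\infty$ and $P_{\rm it}(\delta)\le q$ satisfies
$$\liminf N(1-\delta-R)^2\ge(1+c)\,\delta(1-\delta)\,Q^{-1}(q)^2 .$$

*Proof.* It suffices to consider subsequences along which $R\to1-\delta$. Since $q<\frac16$, (1) shows that eventually $R<1-\delta$. By (8),
$$NE_{\rm sp}(R)\ge\frac{1-c^2}{1-c}\ln\frac1q=(1+c)\ln\frac1q .$$
Now use $E_{\rm sp}(R)\sim(1-\delta-R)^2/(2\delta(1-\delta))$ and $Q^{-1}(q)^2\le2\ln(1/q)$. ∎

## IV. Comparison with a Lower Bound

Let $E_K(R)$ be the supremum of $\liminf-\frac1N\ln P_{\rm it}(\delta)$ over sequences of $K$-graphs with $N\to\infty$ and rates at least $R$. In Appendix B we prove the following by choosing a suitable degree distribution for Raptor codes [16].

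**Theorem 4.** For every $\delta\in(0,1)$,
$$\liminf_{R\uparrow1-\delta}\frac{E_2(R)}{E_{\rm sp}(R)}\ge\frac{4\delta}{\pi^2}.$$

The function $E_2$ is nonincreasing, and $E_{\rm sp}\le\ln(1/\delta)$. Theorems 3 and 4 therefore give a constant $c'>0$, depending only on $\delta$, such that
$$c'E_{\rm sp}(R)\le E_K(R)\le\bigl(1-(2K)^{-b}\bigr)E_{\rm sp}(R)$$
for all $K\ge2$ and $0<R<1-\delta$. In this sense, the loss due to iterative decoding is a constant factor in the exponent.

For comparison, the Blokh–Zyablov exponent [11] is asymptotic to $E_{\rm sp}(R)/4$ near capacity. The bound of Theorem 4 exceeds it when $\delta>\pi^2/16$.

## V. Conclusion and Further Research

We have bounded the iterative error exponent over the BEC for every binary Tanner graph, in terms of its number of nodes. With linearly many nodes, neither irregularity, redundant checks nor state nodes allow the sphere-packing exponent to be reached. A code that achieves capacity under ML decoding has no positive iterative exponent on such graphs.

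The loss guaranteed by our proof is numerically very small, and it tends to zero as $K$ grows. We have not determined its true size. It would be of particular interest to find the best exponent for ordinary parity-check matrices, without redundant rows or state nodes. Another direction is to treat decoders that may guess a limited number of bits.

## Appendix A: Proof of Lemma 2

Call a set of positions that is required to contain an erasure a *clause*. A satisfiable covering condition with list $S_1,\dots,S_m$ and union $S$ is equivalent to a family of nonempty clauses:

- if $r\le0$, there are no clauses;
- if $r=1$, the only clause is $S$;
- if $r=2$, the clauses are the sets $\bigcup_{u\ne t}S_u$ for $t=1,\dots,m$.

In the last case, the complements of the clauses in $S$ are pairwise disjoint. Hence there are at most $|S|+1$ distinct clauses. All but at most one of them satisfy $|C|\ge|S|/2$, and so $|S|+1\le3|C|$. If every clause of the condition has more than $\ell$ elements, it follows that
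$$\sum_C|C|e^{-p\epsilon|C|}\le4\sup_{s>\ell}s^2e^{-p\epsilon s}, \tag{9}$$
where the sum is over its distinct clauses.

A covering condition remains one after some positions are fixed. To see this, delete each set that contains a fixed erasure and lower $r$ accordingly. Then remove the fixed positions from the other sets.

We query the positions of a pattern $Y\in\mathcal E$ in three stages.

*Stage 1.* While some current condition has a clause with at most $\ell$ elements, query the first such clause and update all the conditions.

At each step, the answer "all received" has conditional probability at least $(1-\epsilon)^\ell$ under $P_\epsilon$, and zero under $P_\epsilon(\cdot\mid\mathcal E)$. Each step therefore contributes at least $(1-\epsilon)^\ell$ to the chain rule for the divergence of $P_\epsilon(\cdot\mid\mathcal E)$ from $P_\epsilon$. That divergence equals $-\ln P_\epsilon(\mathcal E)$. Hence the expected number of positions queried in this stage is at most the first term of the lemma.

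*Stage 2.* Condition on the outcome of Stage 1. All clauses now have more than $\ell$ elements. Query a random set $J$ that contains each remaining position independently with probability $p$. Its expected size is at most $pN$.

*Stage 3.* Among the clauses present at the end of Stage 1, query in full every clause $C$ for which $C\cap J$ contains no erasure.

The event $\mathcal E$ is decreasing in $Y$. By Harris's inequality, given $J$ and $\mathcal E$, the clause $C$ is queried with probability at most $(1-\epsilon)^{|C\cap J|}$. Averaging over $J$ gives $(1-p\epsilon)^{|C|}\le e^{-p\epsilon|C|}$. By (9), the expected number of positions queried in this stage is at most the last term of the lemma.

For each outcome of Stage 1, fix a set $J$ for which the expected total cost of Stages 2 and 3 is at most its average. The procedure is now deterministic, so different outcomes define disjoint subcubes. At the end, every clause contains a queried erasure. The subcubes therefore lie in $\mathcal E$ and partition it. ∎

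## Appendix B: Proof of Theorem 4

Fix $\sigma\in(0,1)$, let $\tau\in(0,\sigma)$ be small, and put $\zeta=\tau^{3/2}$. The graph has $m$ state nodes, where $m\to\infty$.

*Precode.* Use $M=\lceil\tau^{9/8}m\rceil$ checks. Each state node chooses ten of them independently and uniformly, and repeated edges are merged. A set of $r\le\zeta m$ nodes can be a stopping set only if its choices fall into at most $5r$ checks. The expected number of such sets is at most
$$\binom mr\binom M{5r}\Bigl(\frac{5r}M\Bigr)^{10r}\le\bigl(e(5e)^5\tau^{3/8}\bigr)^r .$$
For small $\tau$, the sum over $r\ge1$ is less than one. Fix a precode with no nonempty stopping set of size at most $\zeta m$.

*Degree distribution.* Let $s(t)=\sqrt{t/(1-t)}$, so that $\int_0^1s=\pi/2$. The function $s(t)-(1-t)^{-1/2}$ extends continuously to $[0,1]$. Hence there is a polynomial $u$ with
$$s(t)+2\sigma\le(1-t)^{-1/2}+u(t)\le s(t)+3\sigma,\qquad0\le t<1 .$$
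For small $\tau$, the series $-\ln(1-t)+\tau\bigl((1-t)^{-1/2}+u(t)\bigr)$ has nonnegative coefficients. Truncate it to a polynomial $\omega$ such that
$$\omega(t)\ge-\ln(1-t)+\tau(s(t)+\sigma),\qquad0\le t\le1-\zeta .$$
Then $W=\int_0^1\omega\le1+\tau(\pi/2+3\sigma)$, and $W\to1$ as $\tau\to0$.

Put $\Omega(t)=W^{-1}\int_0^t\omega$ and $N=\lceil mW/(1-\delta)\rceil$. Each transmitted bit draws a degree with generating function $\Omega$, and samples that many state nodes with replacement. One check sets it equal to the sum of the distinct sampled nodes. For small $\tau$, the result is a $2$-graph.

*Decoding.* Each value of a binomial variable with $N$ trials is at most $e\sqrt N$ times as likely as under the Poisson law of the same mean. At the cost of this factor, we may take the number of received bits to be Poisson. The numbers of received bits with different sets of state nodes are then independent. We use the usual exploration of a Poisson hypergraph [17].

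Suppose that a set $X$ of $l$ state nodes has been processed. Mark an unmarked node $v$ if some received bit involves $v$ and otherwise only nodes of $X$. Then process one marked, unprocessed node, if there is one.

For fixed $X$ and $v$, the number of such bits is Poisson with mean
$$\nu_l=N(1-\delta)\Bigl(\Omega\bigl(\tfrac{l+1}m\bigr)-\Omega\bigl(\tfrac lm\bigr)\Bigr)\ge\omega(l/m).$$
The sets newly examined for different unmarked nodes are distinct, and none was examined earlier. Each unmarked node thus stays unmarked independently with probability $e^{-(\nu_l-\nu_{l-1})}$, where $\nu_{-1}=0$.

Continue this thinning formally after the decoder stops. The number of unmarked nodes after step $l$ is then binomial with parameters $m$ and $e^{-\nu_l}$. Stopping at step $l$ requires this number to equal $m-l$.

Let $t=l/m\le1-\zeta$ and $x=\tau(s(t)+\sigma)\le\tau^{1/4}+\tau$. By the Chernoff bound, the probability of stopping at step $l$ is at most $\exp\{-mD(1-t\|(1-t)e^{-x})\}$. For $0<z<y\le1$, we have $D(y\|z)\ge(y-z)^2/(2y(1-z))$. Also, $s(t)^2+x\le(s(t)+\sigma)^2$. Therefore
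$$D\bigl(1-t\,\|\,(1-t)e^{-x}\bigr)\ge\frac{(1-e^{-x})^2}{2(s(t)^2+x)}\ge\frac{\tau^2}2(1-o(1))$$
as $\tau\to0$, uniformly in $t$.

If the process passes step $(1-\zeta)m$, the precode recovers the remaining state nodes, and all transmitted bits follow. Sum over $l$ and select a graph that is at least as good as the average. Its exponent is at least $(1-\delta)\frac{\tau^2}2(1-o(1))$.

*Rate.* Successful decoding recovers every state node, so $k\ge m-M$. For small $\tau$ and large $m$, the rate is thus at least
$$R_\tau=(1-\delta)\bigl(1-\tau(\pi/2+4\sigma)\bigr).$$
Since $E_{\rm sp}(R)\sim(1-\delta-R)^2/(2\delta(1-\delta))$, we obtain
$$\liminf_{\tau\to0}\frac{E_2(R_\tau)}{E_{\rm sp}(R_\tau)}\ge\frac\delta{(\pi/2+4\sigma)^2}.$$
Letting $\sigma\to0$ completes the proof. ∎
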